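# Linear Obstructions to Lyapunov Convexity, Type 2, and Narrow Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard counterexample to the Lyapunov Convexity Theorem in infinite dimensions assigns to a set its indicator function. We ask whether every counterexample reduces to this one, by restriction to a subset and a continuous linear map. For atomless Borel measures on $[0,1]$ with values in a Banach space of type 2, the answer is positive. For measures with values in $\ell_2(X)$ it is positive if and only if $X$ has type 2. For each $1<p<2$ we construct an operator on $L_p$ which is bounded below on signs, yet is not an isomorphism on $L_p(A)$ for any set $A$ of positive measure. This settles, in the negative, the problem of extending Rosenthal's characterization of narrow operators to $1<p<2$. For continuous functions which do not generate measures, the reduction fails already for a $\frac12$-Hölder curve in a Hilbert space.

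*Keywords:* Lyapunov Convexity Theorem, interval-range, vector measure, narrow operator, type 2.

*2020 Mathematics Subject Classification:* 28B05, 46B09, 46G10, 47B38.

## 1. Introduction

The convexity of attainable sets, in control and in allocation problems, rests on the Lyapunov Convexity Theorem. Artstein [2], building on Halkin [5], showed that in finite dimensions this theorem needs only continuity. Namely, for a continuous $h\colon[0,1]\to R^n$, the sums of increments of $h$ over finitely many disjoint intervals form a convex set, the *interval-range* of $h$. The framework of [2] allows values in a Banach space, but its convexity results reach such functions only through their linear images in $R^n$. The present paper examines what prevents convexity in the Banach space itself, and whether linear images can detect it.

Recall the standard counterexample, see Uhl [16] and Diestel and Uhl [4, Chapter IX]. It is the measure

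$$m(B)=1_B\in L_r[0,1], \tag{1}$$

where $1_B$ is the indicator function of $B$. Its range contains the constants $0$ and $1$, and stays away from the constant $\frac12$. For $r=2$ the curve $t\mapsto 1_{[0,t]}$ is the Wiener spiral. Several conditions are known to make the closure of the range convex, see [16], Kadets and Popov [8], and Kadets and Shekhtman [9]. Our question is whether (1) is the only obstruction.

The question has been studied for measures of the form $m(B)=T1_B$, with $T$ an operator on $L_p=L_p[0,1]$. Convexity of the closed range on every subset then means that $T$ is *narrow*, in the sense of Plichko and Popov [11]; see the monograph [12]. Rosenthal [14] proved that an operator on $L_1$ is not narrow if and only if it is an isomorphism on $L_1(A)$ for some set $A$ of positive measure. Randrianantoanina [13] proved the same for $L_2$. The statement is false for $p>2$, see [10, Example 1.1]. By an example of Talagrand [15], it is also false for operators from $L_1$ into general Banach spaces.

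Whether the statement holds for operators on $L_p$ with $1<p<2$ is a question which goes back to [11], see [13]. It is Problem 1.6 in Mykhaylyuk, Popov, Randrianantoanina and Schechtman [10], where a partial positive answer is given. To our knowledge it has remained open.

We establish the following results. The measures in question are countably additive, atomless, and defined on the Borel sets of $[0,1]$.

* In a space of type 2, a measure which violates Lyapunov convexity has a linear image which, on a subset, is the measure $B\mapsto 1_B\in L_2(\nu)$ for some $\nu\neq0$ (Theorem 3.1). This contains the theorem of [13], and provides the correct form of Rosenthal's theorem for $2<p<\infty$.
* If $X$ does not have type 2, then some $\ell_2(X)$-valued measure violates Lyapunov convexity and cannot be reduced to (1) on any subset. This is so even if the linear map is only required to be continuous for convergence in measure (Theorem 4.1).
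* For every $1<p<2$, a measure with the same two properties is given by a bounded operator on $L_p$. In particular, the problem recalled above has a negative answer (Theorem 5.1).
* Theorem 3.1 does not extend from measures to continuous functions, even to $\frac12$-Hölder functions with values in a Hilbert space (Theorem 6.1).

The terminology is set in the next section. The four results are proved, in this order, in Sections 3 to 6.

## 2. The Lyapunov property and its witnesses

All spaces are real, and $|A|$ is the Lebesgue measure of $A$. Let $X$ be a Banach space, and let $h\colon[0,1]\to X$ be continuous, with $h(0)=0$. For a finite disjoint union of intervals $E$, we denote by $h(E)$ the sum of the increments of $h$ over these intervals. Linearity then defines $\int f\,dh$ for every step function $f$. A *sign on* $A$ is a Borel function $\sigma$ with $|\sigma|=1_A$.

**Definition 2.1.** The function $h$ has the *Lyapunov property* if, for every interval $I\subset[0,1]$, the set $\{h(E):E\subset I\}$ has a convex closure. Here $E$ runs over finite unions of intervals. The function $h$ *generates a measure* if there is a countably additive $X$-valued Borel measure $m$ with $m(I)=h(I)$ for every interval $I$.

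When $h$ generates $m$, the Bartle–Dunford–Schwartz Theorem [4, Chapter I] provides a finite positive *control measure* $\mu$. It has the property that $\int f_k\,dm\to0$ whenever the $f_k$ are uniformly bounded and tend to zero in $\mu$-measure. The next observation is well known for measures, see [8].

**Lemma 2.2.** *The function $h$ has the Lyapunov property if and only if every interval carries step signs $\sigma$ with $\|\int\sigma\,dh\|$ arbitrarily small. If $h$ generates a measure $m$, this holds if and only if every Borel set carries signs $\sigma$ with $\|\int\sigma\,dm\|$ arbitrarily small.*

**Proof.** If $E\subset I$ and $h(E)$ is close to $\frac12h(I)$, then $1_E-1_{I\setminus E}$ has a small integral. Conversely, given $E_1,E_2\subset I$, choose a step sign $\sigma$ on $E_1\triangle E_2$ with a small integral. Put $E=(E_1\cap E_2)\cup\{\sigma=1\}$. Then

$$h(E)-\tfrac12\big(h(E_1)+h(E_2)\big)=\tfrac12\int\sigma\,dh,$$

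so the closure in question is convex. The second claim follows by approximating Borel sets, in the control measure, by finite unions of intervals. □

A bounded operator $T\colon L_p\to X$, with $1\le p<\infty$, is *narrow* if the measure $m(B)=T1_B$ satisfies the last condition of the lemma. (It is customary to require signs of mean zero. The two definitions are equivalent, see [10, Section 2].)

**Definition 2.3.** Let $h$ generate the measure $m$, and let $0\le r<\infty$. An *$L_r$-witness* for $m$ consists of a Borel set $A$, a non-zero finite positive measure $\nu$ on $A$, and a continuous linear map $S$ from the closed span of $\{m(B):B\subset A\}$ into $L_r(\nu)$, such that

$$Sm(B)=1_B\quad\text{for every Borel set }B\subset A. \tag{2}$$

The space $L_0(\nu)$ carries the topology of convergence in measure. Thus every $L_r$-witness is an $L_0$-witness.

**Remark 2.4.** By uniform approximation, (2) yields $S\int f\,dm=f$ for every bounded Borel function $f$ supported in $A$. Signs on $A$ cannot tend to zero in $\nu$-measure. Hence a witness excludes the Lyapunov property. Also, if $m$ vanishes on Lebesgue null sets, then (2) forces $\nu$ to be absolutely continuous.

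**Remark 2.5.** Let $\mathcal H$ be an interval-decomposable family in the sense of [2], namely, one which is closed under swapping increments on intervals. For $h_1,h_2\in\mathcal H$, its attainable set $\{h(1):h\in\mathcal H\}$ contains all the points $h_2(1)+(h_1-h_2)(E)$. Hence the attainable set has a convex closure whenever all the differences $h_1-h_2$ have the Lyapunov property.

## 3. In type 2 the Wiener spiral is the only obstruction

Throughout, $\gamma,\gamma_0,\gamma_1,\dots$ are independent standard normal variables. Recall that $X$ has *type* 2 if, for some constant $K$ and all finite sequences in $X$,

$$\mathbb E\Big\|\sum_j\gamma_jx_j\Big\|^2\le K^2\sum_j\|x_j\|^2. \tag{3}$$

Examples are the spaces $L_p$ with $2\le p<\infty$. If $X$ has type 2, so does $\ell_2(X)$.

**Theorem 3.1.** *Let $X$ have type $2$, and let the continuous function $h\colon[0,1]\to X$ generate a measure $m$. The following are equivalent.*

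(i) *The function $h$ does not have the Lyapunov property.*

(ii) *There is a finite signed Borel measure $\omega$, with a non-zero positive part, such that*

$$\int f^2\,d\omega\le\Big\|\int f\,dm\Big\|^2\quad\text{for every bounded Borel function }f. \tag{4}$$

(iii) *The measure $m$ has an $L_2$-witness, whose map $S$ is defined and bounded on all of $X$.*

The main step is from (i) to (ii). When (ii) fails, a separation argument produces Gaussian functions with small integrals, and from these we obtain signs. For operators on $L_p$ with $1<p\le2$, a passage from Gaussian functions to signs appears in [10, Theorem C]. Two lemmas are needed.

**Lemma 3.2.** *Under the assumptions of the theorem, there are $2<q<\infty$, a Borel probability measure $\lambda$ and a constant $C$, such that $\|\int f\,dm\|\le C\|f\|_{L_q(\lambda)}$ for all bounded Borel functions $f$.*

**Proof.** A space of type 2 has finite cotype. By a theorem of Maurey, every bounded operator from $C[0,1]$ into a space of finite cotype is $q$-summing for all large finite $q$. For these facts see [3, Chapters 11, 13 and 14]. The Pietsch Domination Theorem [3, Chapter 2] gives the inequality for continuous $f$. A bounded Borel function is the limit, in $(\lambda+\mu)$-measure, of a uniformly bounded sequence of continuous functions, where $\mu$ is a control measure. The general case follows. □

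After rescaling $m$ we may take $C=1$. Integration against $m$ then extends to a contraction $T\colon L_q(\lambda)\to X$. Until the end of the proof of the theorem, norms of functions refer to $\lambda$.

**Lemma 3.3.** *Suppose that* (ii) *fails. Let $\rho\ge0$ be a bounded Borel function, and let $\varepsilon>0$. Then there are Borel functions $z_0,\dots,z_k$ with $\sum_jz_j^2=1$, such that the random function $Z=\sum_j\gamma_jz_j$ satisfies $\mathbb E\|T(\rho Z)\|<\varepsilon$.*

**Proof.** For $F\in L_{q/2}(\lambda)$ define

$$\pi(F)=\inf\Big\{\Big\|F-\sum_jf_j^2\Big\|_{q/2}+\sum_j\|Tf_j\|^2\Big\},$$

where the infimum is over finite families of bounded Borel functions. Scaling and concatenating families shows that $\pi$ is sublinear. Moreover, $0\le\pi(F)\le\|F\|_{q/2}$ and $\pi(f^2)\le\|Tf\|^2$.

By the Hahn–Banach Theorem, some linear functional dominated by $\pi$ agrees with $\pi$ at $\rho^2$. It is continuous on $L_{q/2}(\lambda)$, so it is given by a finite signed measure $\omega$, which satisfies (4). Since (ii) fails, $\omega\le0$. Hence $\pi(\rho^2)=0$.

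Given $\delta>0$, we can therefore choose $f_1,\dots,f_k$ such that, with $s=(\sum_jf_j^2)^{1/2}$,

$$\|\rho^2-s^2\|_{q/2}<\delta^2,\qquad\sum_j\|Tf_j\|^2<\delta^2.$$

Let $z_0=1_{\{s=0\}}$. For $j\ge1$ let $z_j=f_j/s$ where $s>0$, and $z_j=0$ elsewhere. Then $sZ=\sum_{j\ge1}\gamma_jf_j$, and (3) gives $\mathbb E\|T(sZ)\|\le K\delta$.

Each $Z(t)$ is standard normal, and $(\rho-s)^2\le|\rho^2-s^2|$. Therefore

$$\mathbb E\|(\rho-s)Z\|_q\le(\mathbb E|\gamma|^q)^{1/q}\|\rho-s\|_q\le(\mathbb E|\gamma|^q)^{1/q}\delta.$$

Since $T$ is a contraction, a small enough $\delta$ yields the claim. □

**Proof of Theorem 3.1.** Suppose that (ii) fails. Fix a Borel set $A$ and $\eta>0$. On the Borel functions $u$ with $|u|\le1_A$, consider

$$\Phi(u)=\|Tu\|+\eta\int_A(1-u^2)\,d\lambda .$$

Note that $\inf\Phi\le\Phi(0)\le\eta$. Let $u_i$ be a minimizing sequence, and put $\rho_i=1_A-|u_i|$. We show that $\rho_i\to0$.

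For $M\ge2$, denote by $x^{(M)}$ the truncation of the number $x$ to $[-M,M]$. Put $\tau(M)=(\mathbb E|\gamma-\gamma^{(M)}|^q)^{1/q}$. Then $\mathbb E(\gamma^{(M)})^2\ge\frac12$, and $M\tau(M)\to0$ as $M\to\infty$.

Apply Lemma 3.3 with $\rho=\rho_i$ and $\varepsilon=\tau(M)$, and let $v=\rho_iZ^{(M)}/M$. Then $|u_i+v|\le1_A$, and

$$\mathbb Ev(t)=0,\qquad\mathbb Ev(t)^2\ge\frac{\rho_i(t)^2}{2M^2},\qquad\mathbb E\|Tv\|\le\frac{2\tau(M)}M .$$

The last estimate uses $\mathbb E\|\rho_i(Z-Z^{(M)})\|_q\le\tau(M)$. It follows that

$$\inf\Phi\le\mathbb E\,\Phi(u_i+v)\le\Phi(u_i)+\frac{2\tau(M)}M-\frac{\eta\|\rho_i\|_2^2}{2M^2}.$$

Thus $\limsup_i\|\rho_i\|_2^2\le4M\tau(M)/\eta$ for every $M\geq2$. Hence $\rho_i\to0$ in $L_2(\lambda)$ and, being uniformly bounded, in $L_q(\lambda)$.

Let $\sigma_i$ be a sign on $A$ with $\sigma_iu_i=|u_i|$. Then $|\sigma_i-u_i|=\rho_i$, so $\limsup_i\|T\sigma_i\|\le\inf\Phi\le\eta$. By Lemma 2.2, $h$ has the Lyapunov property. This proves that (i) implies (ii).

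Assume now (ii). Let $A$ be the positive set in a Hahn decomposition of $\omega$, and let $\nu=\omega^+$. By (4), the rule $\int f\,dm\mapsto f$, for simple $f$ supported in $A$, is a well defined contraction into $L_2(\nu)$. Maurey's Extension Theorem [1, Section 7.4] states that a bounded operator from a subspace of a type 2 space into a Hilbert space extends boundedly to the whole space. This gives (iii). Finally, (iii) implies (i) by Remark 2.4. □

**Corollary 3.4.** *Let $X$ have type $2$, and let $2\le p<\infty$. A bounded operator $T\colon L_p\to X$ is not narrow if and only if there are $c>0$ and a set $A$ with $|A|>0$, such that $\|Tf\|\ge c\|f\|_2$ for all $f\in L_p(A)$.*

**Proof.** If $T$ is not narrow, the measure $\nu$ in (iii) is absolutely continuous, by Remark 2.4. Restrict to a set on which its density is bounded away from zero. The converse is immediate. □

The case $p=2$ and $X=L_2$ is the theorem of Randrianantoanina [13].

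## 4. The necessity of type 2

Without type 2, one may still hope for a witness with values in a space larger than $L_2$, as in (1) with $r<2$. The next result rules this out.

**Theorem 4.1.** *For a Banach space $X$ the following are equivalent.*

(a) *The space $X$ has type $2$.*

(b) *Every measure generated by a continuous $\ell_2(X)$-valued function without the Lyapunov property has an $L_2$-witness.*

(c) *Every such measure has an $L_0$-witness.*

The proof uses the link between type 2 and the central limit theorem, found by Hoffmann-Jørgensen and Pisier [7]. We write $|x|_r$ for the $\ell_r$-norm of a finite vector, and $\delta_a$ for the unit vectors.

**Lemma 4.2.** *Suppose that $X$ does not have type $2$, and let $\varepsilon>0$. For all large $N$ there is a linear map $\Xi\colon R^N\to\ell_2(X)$ such that $\|\Xi\delta_a\|\le\varepsilon$ for every $a$, and*

$$\big|\,\|\Xi x\|-|x|_2\big|\le\varepsilon\sqrt N\,|x|_\infty\quad\text{for all }x\in R^N. \tag{5}$$

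**Proof.** Choose $y_1,\dots,y_k\in X$ with $\sum_i\|y_i\|^2\le\varepsilon^2$, such that $G=\sum_i\gamma_iy_i$ satisfies $\mathbb E\|G\|^2=1$. Let $\xi=\pm\sqrt k\,y_i$, where the sign and the index are chosen uniformly at random. Then $\xi$ has mean zero and the covariance of $G$, while $\mathbb E\|\xi\|^2\le\varepsilon^2$.

Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$ on a finite probability space $\Omega$. Define $\Xi x=\sum_ax_a\xi_a$, an element of $L_2(\Omega;X)$. The latter space embeds isometrically in $\ell_2(X)$.

It suffices to verify (5) when $|x|_\infty=N^{-1/2}$, in which case $|x|_2\le1$. Suppose that it fails for such vectors along a sequence $N\to\infty$. We may assume that $|x|_2\to s$ along this sequence. By the Lindeberg Theorem, in the finite-dimensional span of the $y_i$, the sums $\sum_ax_a\xi_a$ converge in distribution to $sG$. Their fourth moments are bounded, so $\|\Xi x\|\to s$. This is a contradiction. □

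The constructions in this and the following sections share some terminology. Given integers $0=c_1<c_2<\cdots$, a *cell of level $n$* is a half-open dyadic interval of length $2^{-c_n}$. Every Borel set $A$ admits unions $A_n$ of cells of level $n$ with

$$|A\triangle A_n|\to0. \tag{6}$$

The Rademacher function $r_j$ takes the values $1$ and $-1$ alternately on the half-open dyadic intervals of length $2^{-j}$.

**Proof of Theorem 4.1.** Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). Suppose that $X$ does not have type 2. We construct a measure which violates (c).

*Step 1: The measure.* Let $N_0=1$. Inductively, put $\varepsilon_n=2^{-n-1}N_{n-1}^{-1/2}$. Choose $N_n=2^{k_n}>N_{n-1}$ and $\Xi_n$ as in Lemma 4.2 for $\varepsilon_n$, and let $c_{n+1}=c_n+k_n+N_n+1$.

Divide each cell $Q$ of level $n$ into equal intervals $Q_a$, for $a=1,\dots,N_n$. Define

$$e_{Q,a}=|Q_a|^{-1/2}1_{Q_a}r_{c_n+k_n+1},\qquad e'_{Q,a}=|Q|^{-1/2}1_Q\,r_{c_n+k_n+1+a}.$$

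These functions have mean zero on $Q$ and are constant on the cells of level $n+1$. Taken over all levels, they form an orthonormal system. Let $P_n$ be the orthogonal projection onto the span of the $e_{Q,a}$ of level $n$, and let $P=\sum_nP_n$. For bounded $f$ put $x_Q(f)=(\langle f,e_{Q,a}\rangle)_a$, and

$$Df=f-\sum_{Q,a}\langle f,e_{Q,a}\rangle(e_{Q,a}+e'_{Q,a}),\qquad T_nf=\big(\Xi_nx_Q(f)\big)_{Q\text{ of level }n}.$$

All direct sums carry the $\ell_2$-norm. Note that $\|f-Df\|_2=\sqrt2\|Pf\|_2$, so $\|Df\|_2\le3\|f\|_2$. Since $|x_Q(f)|_\infty\le(|Q|/N_n)^{1/2}\|f\|_\infty$, inequality (5) gives

$$\big|\,\|T_nf\|-\|P_nf\|_2\big|\le\varepsilon_n\|f\|_\infty. \tag{7}$$

Hence $Tf=(Df,T_1f,T_2f,\dots)$ is well defined, in a space which embeds isometrically in $\ell_2(X)$.

Each $T_n$ is continuous in the $L_2$-norm. Together with (7), this shows that $Tf_k\to0$ whenever the $f_k$ are uniformly bounded and tend to zero in measure. Thus $m(B)=T1_B$ is countably additive, $h(t)=m([0,t])$ is continuous, and $\int f\,dm=Tf$.

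*Step 2: The Lyapunov property fails.* Let $\sigma$ be a sign on $[0,1]$. By (7), and since $\sum_n\varepsilon_n\le\frac12$,

$$1\le\|D\sigma\|_2+\sqrt2\|P\sigma\|_2\le\|T\sigma\|+\sqrt2\big(\|T\sigma\|+\tfrac12\big).$$

Hence $\|T\sigma\|\ge\frac19$.

*Step 3: There is no witness.* Fix a Borel set $A$, and let $A_n$ be as in (6). For an index $a\le N_n$, define

$$u_n=\sum_Q|Q|^{1/2}e_{Q,a},\qquad v_n=\sum_Q|Q|^{1/2}e'_{Q,a},$$

where $Q$ runs over the cells of level $n$. Then $|v_n|=1$, while $|u_n|$ equals $N_n^{1/2}$ on a set of measure $1/N_n$ and vanishes elsewhere. The average of $u_n^2$ over $a$ is the constant $1$. We may therefore choose $a$ so that $z_n=(1_A-1_{A_n})u_n$ satisfies $\|z_n\|_2^2\le|A\triangle A_n|$.

We claim that $Tf_n\to0$, where

$$f_n=1_A(u_n+v_n)=1_{A_n}(u_n+v_n)+(1_A-1_{A_n})v_n+z_n .$$

The first summand is annihilated by $D$ and by all $T_j$ with $j\ne n$. Its image under $T_n$ has norm at most $\varepsilon_n$. The second summand is bounded by $1$ and tends to zero in measure, so its image tends to zero. For the third summand we have $\|T_jz_n\|\le\|P_jz_n\|_2+\beta_j$, with $\beta_j$ as follows.

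* For $j>n$, (7) allows $\beta_j=\varepsilon_jN_n^{1/2}\le2^{-j-1}$.
* For $j=n$ we may take $\beta_n=0$, since each $x_Q(z_n)$ is a multiple of $\delta_a$.
* For $j<n$, neither $T_jz_n$ nor $P_jz_n$ changes when $z_n$ is replaced by its averages on the cells of level $n$. These averages are bounded by $N_n^{-1/2}$, so (7) allows $\beta_j=\varepsilon_jN_n^{-1/2}$.

Altogether $\|Tz_n\|\le4\|z_n\|_2+2^{-n}+N_n^{-1/2}\to0$, and the claim is verified.

If there were an $L_0$-witness on $A$, then $f_n=STf_n$ would tend to zero in $\nu$-measure. But $\nu$ is absolutely continuous, and $|f_n|=1$ on $A$ outside a set of Lebesgue measure $1/N_n$. This contradiction completes the proof. □

## 5. Operators on $L_p$ for $1<p<2$

We turn to the problem recalled in the Introduction.

**Theorem 5.1.** *Let $1<p<2$. There are a bounded operator $T\colon L_p\to L_p$ and a constant $c>0$ with the following properties.*

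(i) *$\|T\sigma\|_p\ge c\|\sigma\|_p$ for every measurable $\sigma$ with values in $\{-1,0,1\}$.*

(ii) *For every set $A$ with $|A|>0$ and every $\varepsilon>0$, there is a bounded function $f$ supported in $A$, such that $\|Tf\|_p<\varepsilon$ and $|f|\ge1$ on a set of measure at least $|A|/5$.*

*In particular, $T$ is not narrow, it is not an isomorphism on any $L_p(A)$ with $|A|>0$, and the measure $m(B)=T1_B$ has no $L_0$-witness.*

The operator will be invertible on $L_2$, which yields (i), and will have many approximate null vectors in $L_p$, which yields (ii). That the spectrum of an operator may depend on $p$ is a classical phenomenon, see, e.g., Zafran [17]. Here it has to occur inside every set of positive measure. We first describe a finite-dimensional building block, a variant of the Walsh model of the baker's map.

Let $\mathbb Z_K$ be the cyclic group of order $K=2^n$, and let $V_n=\mathbb Z_K\times\{0,1\}^{\mathbb Z_K}$. Define a linear map $U=U_n$ on $R^{V_n}$ by

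$$U\delta_{(s,y)}=2^{-1/2}\big(\delta_{(s+1,y^0)}+(-1)^{y_s}\delta_{(s+1,y^1)}\big). \tag{8}$$

Here $y^0$ and $y^1$ are obtained from $y$ by setting its $s$-th coordinate to $0$ and to $1$. Thus $U$ applies the $2\times2$ Hadamard matrix to the coordinate indicated by $s$, and then advances $s$.

The matrix $U$ is orthogonal. Each of its rows and columns has two non-zero entries, of modulus $2^{-1/2}$. Hence $U$ and its transpose have norm at most $\sqrt2$ on every $\ell_q$. Put

$$\theta=2^{1/2-1/p}<1 .$$

**Lemma 5.2.** *For every positive integer $L$ there is a constant $C_L$ with the following property. Whenever $2^n>2L$, there is $\varphi\in R^{V_n}$ such that $|\varphi|_\infty\le C_L$, at least a quarter of the coordinates of $\varphi$ have modulus at least $1$, and*

$$|\varphi-\theta U\varphi|_p^p\le8L^{1-p}\,\#V_n. \tag{9}$$

**Proof.** For $v=(s,y)$ and $0\le j\le2L$, let $B_j(v)$ consist of the points $(s+j,z)$ such that $z$ agrees with $y$ outside the coordinates $s,\dots,s+j-1$. This set has $2^j$ elements. For a fixed $v$, the sets $B_j(v)$ are pairwise disjoint.

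The successive applications of (8) act on distinct coordinates. Hence $(\theta U)^j\delta_v$ has modulus $\theta^j2^{-j/2}=2^{-j/p}$ on $B_j(v)$, and vanishes elsewhere. In particular, its $\ell_p$-norm is $1$.

Let $\alpha_j=1-|j-L|/L$, so that $\alpha_0=\alpha_{2L}=0$ and $\alpha_L=1$. Define

$$\varphi_v=2^{L/p}\sum_{j=0}^{2L}\alpha_j(\theta U)^j\delta_v .$$

Then $|\varphi_v|=1$ on $B_L(v)$, and

$$\varphi_v-\theta U\varphi_v=2^{L/p}\sum_{j=1}^{2L}(\alpha_j-\alpha_{j-1})(\theta U)^j\delta_v .$$

The summands have disjoint supports, so

$$|\varphi_v-\theta U\varphi_v|_p^p=2^L\cdot2L\cdot L^{-p}=2L^{1-p}\,\#B_L(v). \tag{10}$$

Any two of the sets $B_L(v)$ are equal or disjoint, and they cover $V_n$. Choose one $v$ for each of these sets. Let $\varphi=\sum_v\pm\varphi_v$, summed over the chosen points with independent random signs. Since $U$ has norm at most $\sqrt2$ on $\ell_\infty$, the number $|\varphi|_\infty$ has a bound $C_L$ independent of $n$ and of the signs.

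For $p\le2$ and real numbers $t_v$ we have $\mathbb E|\sum_v\pm t_v|^p\le\sum_v|t_v|^p$. By (10), the expectation of the left side of (9) is therefore at most $2L^{1-p}\#V_n$. So (9) fails with probability at most $\frac14$.

Each point $w\in V_n$ lies in $B_L(v)$ for a chosen $v$. Whatever the other signs are, at least one of the two signs of $\varphi_v$ gives $|\varphi(w)|\ge1$. Hence the proportion of points with $|\varphi(w)|\ge1$ has expectation at least $\frac12$. This proportion is then at least $\frac14$ with probability at least $\frac13$. Some choice of signs meets both requirements. □

We now place copies of $U_n$ at all scales. Write $\#V_n=2^{k_n}$, and let $c_{n+1}=c_n+k_n+1$. Divide each cell $Q$ of level $n$ into equal intervals $Q_v$, indexed by $v\in V_n$. For $\varphi\in R^{V_n}$ put

$$[\varphi]_Q=\sum_{v\in V_n}\varphi(v)\,1_{Q_v}\,r_{c_{n+1}} .$$

The functions $1_{Q_v}r_{c_{n+1}}$, taken over all cells of all levels, are distinct members of the Haar system. Define $W$ on $L_2$ by

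$$W[\varphi]_Q=[U_n\varphi]_Q,$$

and by $W=0$ on the orthogonal complement of all these functions. Then $W$ has norm $1$ on $L_2$.

**Lemma 5.3.** *The operator $W$ is bounded on $L_q$ for every $1<q<\infty$.*

**Proof.** Let $q\ge2$. The Haar system is unconditional in $L_q$, see [1, Section 6.1]. It therefore suffices to consider finite sums $f=\sum_nd_n$, where $d_n=\sum_Q[\varphi_Q]_Q$ and $Q$ runs over the cells of level $n$.

Let $E_n$ denote averaging over the cells of level $n$. Both $d_n$ and $Wd_n$ are constant on the cells of level $n+1$, and are annihilated by $E_n$. Thus both sequences are martingale differences. The Burkholder–Rosenthal inequality [6, Theorem 2.12] states that, for such a sequence, $\|\sum_nd_n\|_q^q$ is comparable to

$$\Big\|\Big(\sum_nE_n(d_n^2)\Big)^{1/2}\Big\|_q^q+\sum_n\|d_n\|_q^q, \tag{11}$$

with constants depending only on $q$. Replace $d_n$ by $Wd_n$. The first term in (11) does not change, since $U_n$ is orthogonal. The second is multiplied by at most $2^{q/2}$. Hence $W$ is bounded on $L_q$.

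The same argument applies to $W^*$, which is built from the transposed matrices. The case $q<2$ follows by duality. □

**Proof of Theorem 5.1.** Let $Tf=f-\theta Wf$. By Lemma 5.3, $T$ is bounded on $L_p$ and on $L_{p'}$, where $p'$ is the conjugate exponent. Let $C$ bound both norms.

If $\sigma$ is a sign on $A$, the Hölder inequality gives

$$(1-\theta)^2|A|\le\|T\sigma\|_2^2\le\|T\sigma\|_p\|T\sigma\|_{p'}\le C|A|^{1/p'}\|T\sigma\|_p .$$

This verifies (i), with $c=(1-\theta)^2/C$.

To verify (ii), choose $L$ with $(8L^{1-p})^{1/p}<\varepsilon$. This is possible since $p>1$. For large $n$ take $\varphi$ from Lemma 5.2, and let $g_n=\sum_Q[\varphi]_Q$, summed over the cells of level $n$. With $A_n$ as in (6),

$$T(1_{A_n}g_n)=\sum_{Q\subset A_n}[\varphi-\theta U_n\varphi]_Q .$$

Hence, by (9),

$$\|T(1_Ag_n)\|_p\le(8L^{1-p})^{1/p}+C\,C_L\,|A\triangle A_n|^{1/p}.$$

Furthermore, $|1_Ag_n|\ge1$ on a set of measure at least $\frac14|A_n|-|A\triangle A_n|$. Thus $f=1_Ag_n$ satisfies (ii) when $n$ is large.

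By (i), $T$ is not narrow. By (ii), it is not bounded below on any $L_p(A)$. Finally, suppose that there is an $L_0$-witness. Its measure $\nu$ is absolutely continuous. Apply (ii), with $\varepsilon\to0$, on a set where the density of $\nu$ is bounded away from zero. The resulting functions contradict the continuity of $S$. □

**Corollary 5.4.** *Let $1\le p<\infty$. The failure of the Lyapunov property implies the existence of an $L_0$-witness, for all measures generated by continuous $L_p$-valued functions, if and only if $p\ge2$.*

**Proof.** For $p\ge2$ use Theorem 3.1, and for $1<p<2$ use Theorem 5.1. For $p=1$, use the latter theorem and an isometric embedding of $L_{3/2}$ in $L_1$, see [1]. □

## 6. Continuous functions which are not measures

Let $X$ have type 2. If $\|h(t)-h(s)\|=o(|t-s|^{1/2})$ uniformly, then $h$ has the Lyapunov property, whether or not it generates a measure. Indeed, random signs on a fine partition of an interval have a small integral. At the critical exponent, however, continuous functions exhibit an obstruction which measures do not have.

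**Theorem 6.1.** *There is a function $h$ from $[0,1]$ into a Hilbert space $H$, with $\|h(t)-h(s)\|^2\le2|t-s|$, such that the following hold.*

(i) *The function $h$ does not have the Lyapunov property.*

(ii) *Let $S$ be a bounded operator from $H$ into a space of type $2$. If $Sh$ generates a measure on a sub-interval, then $Sh$ has the Lyapunov property on that sub-interval.*

**Proof.** Let $k=k_n=16^{n+1}$. Let $O$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. On the cube $\{-1,1\}\times\{-1,1\}^k$, with the uniform probability, define for $a\in R^k$

$$\ell_a(1,x)=\langle a,x\rangle,\qquad\ell_a(-1,x)=\langle Oa,x\rangle .$$

These functions have mean zero, and $\|\ell_a\|_2=|a|_2$. Also,

$$|a|_2^2\le|a|_1|a|_\infty\le k^{-1/2}|a|_1|Oa|_1\le k^{-1/2}\|\ell_a\|_\infty^2 .$$

Thus

$$\|\ell_a\|_2\le k^{-1/4}\|\ell_a\|_\infty,\qquad\text{while}\qquad\sum_{i=1}^k\ell_{\delta_i}^2=k. \tag{12}$$

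Put $\Lambda_n=2^{(k_n+1)/2}$. Then $\|\psi\|_\infty\le\Lambda_n\|\psi\|_2$ for every function $\psi$ on the cube.

Given $c_n$, choose an integer $b_n\ge c_n$ such that $\sqrt2\,\Lambda_n^2\,2^{(c_n-b_n)/2}\le2^{-n}$, and let $c_{n+1}=b_n+k_n+1$. For a cell $Q$ of level $n$ and a function $\varphi$ of mean zero on the cube, we now write

$$[\varphi]_Q=1_Q\,\varphi(r_{b_n+1},\dots,r_{c_{n+1}}).$$

Functions attached to different cells, of the same or of different levels, are orthogonal.

Let $P_n$ be the orthogonal projection in $L_2$ onto the span of the functions $[\ell_a]_Q$ of level $n$. Let $R_n$ be the orthogonal projection onto the span of the functions $[\psi]_Q$ of level $n$ with $\psi$ orthogonal to all the $\ell_a$. For a step function $f$ define

$$Tf=\Big(f-\sum_nP_nf,\ \Lambda_1R_1f,\ \Lambda_2R_2f,\ \dots\Big),$$

and put $h(t)=T1_{[0,t]}$ and $H=\ell_2(L_2)$.

We check that this is well defined. Let $J$ be an interval. At most two cells of level $n$ contribute to $R_n1_J$. On its cell, the function $[\psi]_Q$ has period $2^{-b_n}$ and mean zero. Hence, when $\|\psi\|_2=1$,

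$$\Big|\int_J[\psi]_Q\Big|\le\Lambda_n\min(|J|,2^{-b_n})\le\Lambda_n2^{-b_n/2}|J|^{1/2}.$$

Since $[\psi]_Q$ then has norm $2^{-c_n/2}$, the choice of $b_n$ gives $\Lambda_n\|R_n1_J\|_2\le2^{-n}|J|^{1/2}$. Therefore $\|T1_J\|^2\le2|J|$, which is the stated Hölder estimate. Clearly $\int f\,dh=Tf$.

To verify (i), let $\sigma$ be a step sign on $[0,1]$. Its projection onto the functions attached to a cell $Q$ is $[\varphi]_Q$, where $\varphi$ is a conditional expectation of $\sigma$ on $Q$, minus its mean. In particular, $\|\varphi\|_\infty\le2$. Decompose $\varphi=\ell_a+\psi$ orthogonally. By (12),

$$\|\ell_a\|_2\le k_n^{-1/4}(2+\|\psi\|_\infty)\le2k_n^{-1/4}+\Lambda_n\|\psi\|_2 .$$

The Minkowski inequality over the cells of level $n$ yields $\|P_n\sigma\|_2\le2k_n^{-1/4}+\Lambda_n\|R_n\sigma\|_2$. Since $\sum_n4k_n^{-1/2}=\frac13$, we obtain

$$1\le\Big\|\sigma-\sum_nP_n\sigma\Big\|_2+\Big(\sum_n\|P_n\sigma\|_2^2\Big)^{1/2}\le\sqrt2\,\|T\sigma\|+3^{-1/2}.$$

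Hence $\|T\sigma\|>\frac14$, and (i) follows from Lemma 2.2.

To verify (ii), let $Sh$ generate the measure $m$ on the interval $I$. Let $\omega$ be any finite signed measure on $I$ which satisfies (4). For a cell $Q\subset I$ we have

$$\int[\ell_a]_Q\,dm=ST[\ell_a]_Q=0 .$$

Apply (4) to $[\ell_{\delta_i}]_Q$ and sum over $i$. By (12), this gives $\omega(Q)\le0$. Inequality (4) also shows that $\omega$ is non-positive on singletons.

Every relatively open subset of $I$ is a countable disjoint union of cells and singletons. By regularity, $\omega\le0$. Theorem 3.1, applied on $I$, now yields the Lyapunov property. □

**Conclusion.** For measures with values in a space of type 2, the failure of Lyapunov convexity is always certified by a single quadratic inequality, or equivalently by a Wiener spiral in a linear image. Among the spaces $\ell_2(X)$, and among the spaces $L_p$ with $1\le p<\infty$, type 2 is exactly the condition under which a linear witness always exists. Theorem 6.1 shows that the agreement between measures and continuous functions, found in [2] in finite dimensions, ends in Hilbert space. We have not characterized the Lyapunov property for arbitrary continuous curves in a Hilbert space. By that theorem, such a characterization cannot rest only on those Hilbert space images of the curve which are measures.
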